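# The Price of a Dimension Cap

Claude

*Autonomous unpublished manuscript*

Optimal and adaptive triplet designs for recovering a geometry without an anchor

Research paper | January 2027

## Abstract

Softmax triplet choices reveal the squared distances among $n$ stimuli only up to a common offset. A dimension cap $r\le n-2$ removes that offset when the probabilities are known exactly. This paper determines how many responses the removal costs when the experimenter is free to choose the questions. Assume a known temperature, squared distances bounded by that temperature, independent responses, and a target root-mean-square error $\varepsilon$ that is sufficiently small in terms of $n$. Put $k=n-1-r$ and $\ell=\log(2n/k)/\log(2r)$. In the worst case over geometries, the best design fixed in advance needs, up to absolute constants,

$$\frac{nr+r^3\ell^4}{\varepsilon^2}$$

responses. Choosing each question from earlier answers saves at most a factor $O(\log(2n/r))$. It saves only a constant factor when $r\le\sqrt n\log^2n$ or $r\ge n/2$. If the mean squared distance is supplied, $O(nr/\varepsilon^2)$ responses suffice. The lower bounds rest on a geometry that absorbs repeated questions and a likelihood bound that survives adaptive questioning.

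**Keywords:** triplet comparisons; additive constant; optimal design; adaptive sampling; minimax lower bound

## The claim at stake

**For a registered design at high precision, a dimension cap matches the parameter count $nr$ only up to about $\sqrt n\log^2n$ dimensions.** Beyond that point the single missing offset costs more than all the coordinates together. At the weakest identifying cap, $r=n-2$, every experiment needs order $n^3/\varepsilon^2$ responses, even an adaptive one. With the mean squared distance supplied, order $n^2/\varepsilon^2$ is enough.

## Prologue: A map with one number missing

An experimenter shows three textures and asks which two are most alike. Enough answers fix every difference between squared distances, but they leave the common level open. The white paper *Qualia-Space Models* [1] shows that a dimension cap settles the level in principle. It also warns that the eigenvalue multiplicity behind this argument does not survive noise.

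The experimenter might hope to repair this by design. She could question a small panel of stimuli intensively, repeat one comparison many times, or follow the answers wherever they lead. This paper measures how much those strategies can achieve.

### What this paper claims

**Established.** Exact probabilities on a connected design identify a geometry of dimension at most $n-2$ [1], with earlier versions in [2,3].

**Proved here.** Under the assumptions in the abstract, Theorem 1 gives matching bounds over all registered designs, for every identifying cap. Theorem 2 gives a lower bound over all adaptive designs.

**Left open.** For $\sqrt n\log^2n\ll r\ll n$, the adaptive bounds differ by a factor of at most $O(\log(2n/r))$.

**Not claimed.** An explicit threshold for "sufficiently small," an efficient algorithm, results for unknown temperature or heterogeneous participants, or any human experiment.

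## Earlier work and the closest comparisons

Jain, Jamieson and Nowak [2] identified the offset, recovered it spectrally when $n>r+2$, and asked for finite-sample rates. Jain, Mason and Nowak [3] gave the repeated-eigenvalue argument for $n>r+1$ and a recovery bound for the Gram matrix. Both papers sample triplets uniformly. Landmark ordinal embedding [4] concentrates questions on a few stimuli, as the panel below does. The finite-response bound in [1] assumes an anchor. I know of no published lower bound for the offset that holds over all designs.

The closest statistical result is due to Carpentier, Delattre, Roquain and Verzelen [5]. They estimate the repeated minimum of a noisy vector using Chebyshev polynomials of exponentials, and prove optimality by moment matching, a method going back to [7]. Propositions 1 and 8 adapt those ideas. Thépaut and Verzelen [6] treat related spectral functionals of a fully observed matrix. Debiasing with imaginary noise comes from measurement-error theory [8], and the use of equilibrium stresses is standard in rigidity theory [9].

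In [5,6] the observation scheme is given. Here the lower bound must defeat an experimenter who may measure some pairs almost exactly. Adaptive lower bounds for a planted vector are known for matrix-vector queries [10], but that query model is different.

# Designs, responses and error

Fix $n\ge3$ and $1\le r\le n-2$, and take the temperature as the unit of squared distance.

| Symbol | Meaning |
|---|---|
| $\mathcal P$, $P$ | The stimulus pairs and their number, $\binom n2$. |
| $\mathcal W$ | Vectors $w\in[0,1]^{\mathcal P}$ of squared distances of $n$ points in $\mathbb R^r$. |
| $\bar w$ | The mean coordinate of $w$. |
| $k$, $\ell$ | $k=n-1-r$ and $\ell=\log(2n/k)/\log(2r)$. |
| $\mathcal D(G)$ | The vector $(G_{ii}+G_{jj}-2G_{ij})_{i<j}$, for symmetric $G$. |
| $B(x)$ | $-JxJ/2$, where $J=I-\mathbf 1\mathbf 1^\top/n$ and $x\in\mathbb R^{\mathcal P}$ is read as a hollow symmetric matrix. |

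We have $\mathcal D(B(x))=x$ and $B(\mathcal D(G))=JGJ$.

Shown a triple $T$, the participant selects the pair $e\subset T$ with probability

$$p_w(e\mid T)=\frac{\exp(-w_e)}{\sum_{f\subset T}\exp(-w_f)},$$

independently of the past. On $\mathcal W$ these probabilities exceed $1/7$.

A *registered design* is a fixed list of at most $N$ triples, with repetitions allowed. An *adaptive design* chooses each of its $N$ triples using earlier responses and private randomness. A design and a possibly randomized estimator *have accuracy $\varepsilon$* if

$$\Pr_w\big(\|\widehat w-w\|/\sqrt P\le\varepsilon\big)\ge0.9\qquad\text{for all }w\in\mathcal W.$$

Let $\varepsilon_{\rm reg}$ and $\varepsilon_{\rm ad}$ be the infimal accuracies in the two classes.

The constants $c,C>0$ are absolute and may change between occurrences. Constants in $O_n(\cdot)$ depend only on $n$. **Throughout, $N$ is sufficiently large in terms of $n$.** The symbol $T_L$ denotes the Chebyshev polynomial of degree $L$.

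# A design that attains the rate

**In plain terms.** All stimuli are needed to learn the shape of the map. About $2r$ of them suffice to learn its missing level.

**Proposition 1** (Shape and level from a complete design). *Ask every triple $\lfloor N/\binom n3\rfloor$ times. For every $w\in\mathcal W$, with probability at least $0.97$, suitable estimators recover $w-\bar w\mathbf 1$ with root-mean-square error at most $C\sqrt{nr/N}$, and $\bar w$ with error at most $Cr\sqrt n\,\ell^2/\sqrt N$.*

*Proof.* **Gaussian reduction.** Let $m$ be the number of repetitions. Empirical log-odds in $T$ estimate $w_e-\frac13\sum_{f\subset T}w_f$. Summing over $T\supset e$ estimates $\frac13(\mathcal Lw)_e$, with asymptotic covariance at most $C(n/m)I$. Here $\mathcal L$ is the Laplacian of the line graph of $K_n$, whose spectral gap is $n$.

Applying $3\mathcal L^+$ gives an asymptotically normal estimator of $w-\bar w\mathbf 1$ with covariance $\Sigma\preceq C(n^2/N)I$. The convergence is uniform on the compact set $\mathcal W$.

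Choose $\sigma=Cn/\sqrt N$ with $\sigma^2I\succeq2\Sigma$. Add independent Gaussian noise of covariance $\sigma^2I-\widehat\Sigma$, where $\widehat\Sigma$ is a consistent estimate. This smoothing turns weak convergence into convergence in total variation. Up to an event of vanishing probability, we therefore observe

$$Y=w-\bar w\mathbf 1+\sigma Z,\qquad Z\sim N(0,I_{\mathcal P}).$$

As a matrix, $Z$ has $\|Z\|_{\rm op}\le C\sqrt n$ with probability $0.99$.

**Shape.** Choose the centered member of $\mathcal W$ nearest to $Y$ in operator norm. Its error matrix $x$ satisfies $\|x\|_{\rm op}\le C\sigma\sqrt n$.

A squared-distance matrix in $\mathbb R^r$ has rank at most $r+2$. Hence all but at most $2r+5$ eigenvalues of $x$ coincide. Since $\operatorname{tr}x=0$, the coinciding eigenvalues have total absolute value at most $(2r+5)\|x\|_{\rm op}$. Thus $\|x\|_F^2\le2(2r+5)\|x\|_{\rm op}^2$, which gives the first claim.

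**Level.** Restrict all matrices to $\mathbf 1^\perp$. The matrix $M=B(w-\bar w\mathbf 1)$ has smallest eigenvalue $\alpha=-\bar w/2$, with multiplicity at least $k$. Put $\Lambda=\sigma\sqrt n$, and draw an independent copy $Z'$ of $Z$. Define

$$F_j(\zeta)=\operatorname{tr}\exp\!\big(-j(M-\alpha I+\sigma B(\zeta))/\Lambda\big).$$

The law of $Z+iZ'$ is invariant under multiplication by unit complex numbers. The mean-value property therefore gives $\mathbb EF_j(Z+iZ')=F_j(0)$.

At $\zeta=Z+iZ'$, the Hermitian part of the exponent is at most $(j\|Z\|_{\rm op}/\sqrt n)I$. So the gradient of $\operatorname{Re}F_j$ has norm at most $j\exp(j\|Z\|_{\rm op}/\sqrt n)$. The Gaussian Poincaré and concentration inequalities give $\operatorname{Var}(\operatorname{Re}F_j)\le C^j$ for $1\le j\le n$.

Now set

$$S(\gamma)=\operatorname{tr}T_L\big(\exp(-(M-\gamma I)/\Lambda)\big).$$

Let $\widehat S(\gamma)$ be the real part of the same expression with $B(Y)+i\sigma B(Z')$ in place of $M$. The coefficients of $T_L$ have absolute sum at most $3^L$. By Markov's inequality, with probability $0.99$,

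$$\sup_{\gamma\le\alpha+\Lambda}|\widehat S(\gamma)-S(\gamma)|\le C_1^L$$

for an absolute $C_1\ge3$. Take $L=\max\{1,\lfloor\log r/\log C_1\rfloor\}$, so that $C_1^L\le C_1r$.

For $\gamma\le\alpha$ we have $S(\gamma)\le k+r$. For $\delta\ge0$,

$$S(\alpha+\delta\Lambda)\ge kT_L(\exp\delta)-r\ge k\cosh(L\sqrt\delta)-r.$$

Choose

$$\delta=L^{-2}\operatorname{arcosh}^2\big(1+(3+2C_1)r/k\big).$$

If $\delta\le1$, then $\inf\{\gamma:\widehat S(\gamma)>k+r+C_1r\}$ lies in $[\alpha,\alpha+\delta\Lambda]$. If $\delta>1$, use the smallest eigenvalue of $B(Y)$, whose error is at most $C\Lambda$. In both cases the error is at most $C\delta\Lambda$.

Finally, $\delta\le C(r/n)\ell^2$. To see this, use $\operatorname{arcosh}^2(1+x)\le2x$ when $r\le k$, and $\operatorname{arcosh}(1+x)\le\log(2+2x)$ when $r>k$. □

**Proposition 2** (The panel design). *We have $N\varepsilon_{\rm reg}^2\le C(nr+r^3\ell^4)$.*

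*Proof.* Spend a third of the budget on the complete design, and estimate $w-\bar w\mathbf 1$.

Spend another third on the complete design within a panel of $\min\{n,2r+2\}$ stimuli. Proposition 1 estimates the panel's mean squared distance $\bar w_{\rm panel}$ with error at most $Cr^{3/2}\ell^2/\sqrt N$.

The last third links the two means. Each $w_e-w_{\{1,2\}}$ is a sum of at most two log-odds. Hence $\bar w-\bar w_{\rm panel}$ is a combination of log-odds with total absolute coefficient at most $4$.

If triple $T$ carries total absolute coefficient $a_T$, ask it $\lfloor a_TN/12\rfloor$ times. The plug-in estimate has asymptotic variance at most $C\sum_Ta_T/N\le C/N$. Adding the three estimates proves the claim. □

## The cost of the coordinates

**Proposition 3** (The parameter-count bound). *We have $N\varepsilon_{\rm ad}^2\ge cnr$.*

*Proof.* Put $m=\lceil n/2\rceil$ and $r'=\min\{r,m\}$. Distribute $m$ reference stimuli as evenly as possible among the points $\mathbf e_g/2\in\mathbb R^{r'}$. Place each remaining stimulus $i$ at $\eta z_i$, where $z_i\in\{\pm1\}^{r'}$. There are $K=(n-m)r'\ge cnr$ signs in total. Take $\eta^2=cK/N$.

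The squared distance from $i$ to a reference in group $g$ is $1/4-\eta z_{ig}+\eta^2r'$. Squared distances among the remaining stimuli are at most $4\eta^2r'\le\eta$. Thus any two of these geometries differ by at most $2\eta$ on every pair. By the chain rule, their response laws have relative entropy at most $CN\eta^2$ under any adaptive design.

The Varshamov–Gilbert bound supplies $\exp(cK)$ sign arrays that differ pairwise in a constant fraction of positions. Their geometries are separated by $c\eta$ in root-mean-square distance. Fano's inequality proves the claim. For bounded $K$, a two-point test suffices [11]. □

# A scaffold that absorbs repeated questions

**In plain terms.** The hard geometry has a large part, called the scaffold, and many faint features. Small unknown motions of the scaffold can imitate the features on any small collection of pairs. Repeating those pairs therefore soon stops helping.

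Let $E\subset\mathbb R^n$ be a subspace containing $\mathbf 1$, and put $V=E^\perp$. Write $\Pi$ for orthogonal projections, and define

$$w^0=\mathcal D(\Pi_E/8),\qquad\mathcal T=\{\mathcal D(G):\Pi_VG\Pi_V=0\}.$$

The space $\mathcal T$ consists of first-order motions of the scaffold $w^0$. Indeed, for $y\in\mathcal T$, put $R=(I-\Pi_E/2)B(y)\Pi_E$. Then $\Pi_ER^\top+R\Pi_E=B(y)$. The rows of $\Pi_E/\sqrt8+\sqrt8R$ lie in $E$, and their squared distances are

$$w^0+y+8\,\mathcal D(RR^\top),\qquad\|\mathcal D(RR^\top)\|_\infty\le C\|y\|^2.\tag{1}$$

Call weights $q\in\mathbb R^{\mathcal P}$ *admissible* if $q_e\ge1/P$ and $\sum_eq_e\le4$. Write

$$q_i=\sum_{j\ne i}q_{ij},\qquad\|x\|_q^2=\sum_eq_ex_e^2,\qquad\operatorname{dist}_q(\theta)=\min_{y\in\mathcal T}\|\theta-y\|_q.$$

Call nonnegative weights $\tilde q$ *$D$-capped* if

$$\tilde q_{ij}\le1/D^2,\qquad\tilde q_i\le8/D,\qquad\sum_e\tilde q_e\le4.$$

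We use the Kashin–Garnaev–Gluskin theorem [12]. For $1\le d<n$, some subspace of $\mathbb R^n$ of codimension at most $d$ satisfies

$$\|x\|_2\le C\sqrt{\log(2n/d)/d}\;\|x\|_1\quad\text{for all its vectors }x.\tag{2}$$

**Proposition 4** (Capping the information). *Let $d_0\le d\le n/4$, where $d_0$ is an absolute constant.*

*(a) Put $D=d/\log(2n/d)$. There is one $E$, with $\dim E\le2d$, such that for every admissible $q$, every $\theta$ and every symmetric $A$,*

$$\operatorname{dist}_q(\theta)\le C\|\theta\|_{\tilde q},\qquad\operatorname{dist}_q(\mathcal D(A))\le C\|A\|_F/D.$$

*Here $\tilde q_{ij}=\min\{q_{ij},\,q_i/D,\,q_j/D,\,1/D^2\}$. These weights are $D$-capped and nondecreasing in $q$.*

*(b) For each single admissible $q$, there are an $E$ with $\dim E\le2d$ and $d$-capped weights $\tilde q$ such that $\operatorname{dist}_q(\theta)\le C\|\theta\|_{\tilde q}$ for all $\theta$.*

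*Proof.* By duality,

$$\operatorname{dist}_q(\theta)=\max\Big\{\langle\omega,\theta\rangle:\ \omega\perp\mathcal T,\ \sum_e\omega_e^2/q_e\le1\Big\}.$$

For such an $\omega$, let $\Omega$ have off-diagonal entries $-\omega_{ij}$ and zero row sums. Then $\langle\omega,\mathcal D(G)\rangle=\langle\Omega,G\rangle$, so every row $\Omega_i$ lies in $V$. Put $\mathcal N_i=\sum_{j\ne i}\Omega_{ij}^2/q_{ij}$, so that $\sum_i\mathcal N_i\le2$.

(a) Let $V$ be the intersection of $\mathbf 1^\perp$ with the subspace in (2). Zero row sums and Cauchy–Schwarz give $\|\Omega_i\|_1\le2\sqrt{q_i\mathcal N_i}$. By (2),

$$\sum_i(D/q_i)\|\Omega_i\|_2^2\le C.$$

Next apply (2) to the rows, then Minkowski's inequality, then (2) to the columns:

$$\|\Omega\|_F\le\frac C{\sqrt D}\Big(\sum_i\|\Omega_i\|_1^2\Big)^{1/2}\le\frac C{\sqrt D}\sum_j\|\Omega_j\|_2\le\frac CD\sum_j\|\Omega_j\|_1\le\frac CD.$$

This proves the assertion about $A$.

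Since $1/\tilde q_{ij}\le1/q_{ij}+D/q_i+D/q_j+D^2$, the two displays give $\sum_e\omega_e^2/\tilde q_e\le C$. Cauchy–Schwarz proves the assertion about $\theta$. The cap at each stimulus follows from $\sum_j\tilde q_{ij}\le\sum_jq_j/D\le8/D$.

(b) Let $U=\{i:q_i>8/d\}$, so $|U|<d$. Draw independent standard Gaussian vectors $g_1,\dots,g_n\in\mathbb R^d$. Let $E$ be spanned by $\mathbf 1$, the coordinate vectors indexed by $U$, and the $d$ columns of the matrix with rows $g_j$. Then $\Omega_i=0$ for $i\in U$, and $\sum_j\Omega_{ij}g_j=0$ for every $i$.

Call a pair *heavy* if $q_{ij}>256/d^2$. At most $d^2$ stimuli meet a heavy pair. For such an $i\notin U$, let $H_i$ consist of $i$ and its heavy neighbors. Then $|H_i|\le d/16$.

Standard Gaussian matrix bounds [13] show that, with probability at least $1-2\exp(-cd)$,

$$\Big\|\sum_{j\in H_i}x_jg_j\Big\|^2\ge\frac d4\|x\|^2\ \text{ for all }x\in\mathbb R^{H_i},\qquad\Big\|\sum_{j\notin H_i}q_{ij}g_jg_j^\top\Big\|_{\rm op}\le\frac Cd.$$

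The second bound uses $q_i\le8/d$ and $q_{ij}\le256/d^2$ for $j\notin H_i$. A union bound gives one choice of the $g_j$ that works for all these $i$. Consequently

$$\frac d4\sum_{j\in H_i}\Omega_{ij}^2\le\Big\|\sum_{j\notin H_i}\Omega_{ij}g_j\Big\|^2\le\frac Cd\,\mathcal N_i.$$

Pairs that are not heavy satisfy $d^2\omega_e^2\le256\,\omega_e^2/q_e$. Hence $d^2\sum_e\omega_e^2\le C$.

Take $\tilde q_e=\min\{q_e,1/d^2\}$ on pairs disjoint from $U$, and zero elsewhere. These weights are $d$-capped. Since $\omega$ vanishes on pairs meeting $U$, Cauchy–Schwarz finishes the proof. □

Part (b) may tailor the scaffold to the design, while part (a) must serve every design at once. This is the only source of the logarithmic gap between the two theorems.

## From choices to a capped experiment

Fix a design and a scaffold. The *masked experiment* with parameter $\theta\in\mathbb R^{\mathcal P}$ proceeds as follows. Precision means reciprocal variance.

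1. Draw an unobserved $y\sim N(0,(n^6/N)\Pi_{\mathcal T})$, and put $h=\theta+y$.
2. Observe each $h_e$ with independent Gaussian noise of precision $8\pi N/P$.
3. Whenever the design asks $T$, observe its three coordinates of $h$ with fresh Gaussian noise of precision $8\pi$. Let $\phi_e$ be one quarter of the sign of the observation. Give the design the response $e$ with probability
$$p_{w^0}(e\mid T)\Big(1-\phi_e+\sum_{f\subset T}p_{w^0}(f\mid T)\,\phi_f\Big).$$

After any number of questions, the accumulated precisions are $8\pi Nq_e$, where

$$q_e=1/P+(\text{number of questions so far containing }e)/N.$$

These weights are admissible.

**Proposition 5** (An accurate estimator yields a test). *For $b=0,1$, let $(\theta_b,u_b)\in\mathbb R^{\mathcal P}\times\mathbb R$ be random and of size $O_n(N^{-1/2})$. Suppose that, for each $b$, both of the following hold with probability at least $0.99$.*

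- *$\theta_b+u_b\mathbf 1=y_b+\mathcal D(G_b)$, where $y_b\in\mathcal T$ has size $O_n(N^{-1/2})$, and $G_b\succeq0$ has rank at most $r-\dim E$.*
- *$u_0\le u$ if $b=0$, and $u_1\ge u+\Delta$ if $b=1$, for fixed numbers $u$ and $\Delta$.*

*If the two laws of the masked experiment have total variation distance at most $1/2$, then every accuracy $\varepsilon$ attained with this design satisfies $\varepsilon\ge\Delta/2-C/\sqrt N$.*

*Proof.* With probability $0.99$, $\|y\|=O_n(N^{-1/2})$. Apply (1) to $y+y_b$, and append coordinates with Gram matrix $G_b$. This produces $w\in\mathcal W$ with

$$w=w^0+h+u_b\mathbf 1+O_n(1/N).$$

The bound $w\le1$ holds because $w^0\le1/4$.

Given $h$, we have $\mathbb E\phi_e=h_e+O(|h_e|^3)$. The probability in step 3 is the first-order expansion of the softmax rule, and that rule ignores $u_b\mathbf 1$. The simulated probabilities therefore differ from $p_w$ by $O_n(1/N)$. Over $N$ adaptive questions, the relative entropy between simulated and genuine responses is $O_n(1/N)$.

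Apply the estimator to the simulated responses. From the mean of its output, subtract the mean of $w^0$ and the mean of the observations in step 2. The latter estimates $\bar h$ with variance $1/(8\pi N)$.

The result is within $\varepsilon+C/\sqrt N$ of $u_b$, and the listed conditions hold, with probability at least $0.85$. If $\varepsilon+C/\sqrt N<\Delta/2$, thresholding distinguishes the hypotheses with both error probabilities at most $0.15$. That contradicts the total variation bound. □

**Proposition 6** (Simulation with capped precision). *Use the scaffold of Proposition 4(a) for an adaptive design. For a registered design, use that of Proposition 4(b) at the design's final weights, and put $D=d$.*

*The masked experiment can be simulated, without knowing $\theta$, by an adaptive experiment that observes coordinates of $\theta$ directly in Gaussian noise. Its total precisions are always at most $CN(\tilde q_e+n^{-2})$ for some $D$-capped $\tilde q$.*

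*With scaffold (a) and $\theta=\mathcal D(A)$, it can also be simulated from the single observation $A+\sigma W$. Here $\sigma=cD/\sqrt N$, and $W$ is standard Gaussian for the Frobenius inner product on symmetric matrices.*

*Proof.* Integrate out $y$, and list the scalar observations in order. From each, subtract its conditional mean under $\theta=0$ and divide by its conditional standard deviation. This invertible transformation gives observations

$$\zeta_m=\langle v_m,\theta\rangle+N(0,1),$$

where $v_m$ depends only on the pairs queried up to step $m$.

Adaptive selection does not change the Gaussian posterior formula. Thus $I_m=\sum_{j\le m}v_jv_j^\top$ is the usual marginal information matrix:

$$\theta^\top I_m\theta\le\min_{y\in\mathcal T}\Big(8\pi N\|\theta-y\|_q^2+\frac N{n^6}\|y\|^2\Big)\le8\pi N\operatorname{dist}_q(\theta)^2+\frac{2N}{n^4}\|\theta\|^2.$$

Here $q$ is evaluated after the current batch of observations. For the last inequality, the $q$-projection $y$ of $\theta$ satisfies $\|y\|^2\le P\|\theta\|_q^2\le2n^2\|\theta\|^2$.

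Proposition 4 now gives $I_m\preceq K_m:=CN\operatorname{diag}(\tilde q+n^{-2})$. The matrices $K_m$ are known before observation $m$, and they are nondecreasing. In case (b) they are constant.

The simulator keeps a reserve whose conditional law, given the simulated past, is

$$N\big((K_m-I_m)\theta,\;K_m-I_m\big),$$

starting from $K_0=I_0=0$. At step $m$, it acquires direct observations with precision matrix $K_m-K_{m-1}$ and adds their precision-weighted values to the reserve. This gives $X\sim N(R\theta,R)$, where $R=K_m-I_{m-1}\succeq v_mv_m^\top$. It then outputs

$$\zeta_m=v_m^\top R^+X+\sqrt{1-v_m^\top R^+v_m}\;\xi,$$

with a fresh standard normal $\xi$.

This output has the required law. Since $\operatorname{Cov}(X,\zeta_m)=v_m$, the vector $X-v_m\zeta_m$ is independent of $\zeta_m$ and has the required reserve law. Induction proves the first assertion.

For the second, note that $\|\mathcal D(A)\|^2\le3n\|A\|_F^2$. Proposition 4(a) then bounds the information about $A$ by the constant matrix $C(N/D^2)I$. The same simulation applies. □

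# One faint feature under adaptive questioning

**In plain terms.** The experimenter may spend her capped budget wherever earlier answers look promising. The next result shows that a faint binary feature stays hidden anyway. The bound does not depend on how many stimuli she can choose from.

**Proposition 7** (An adaptive likelihood bound). *Let $z$ be uniform on $\{\pm1\}^n$, and fix $\theta^0$. An adaptive experiment observes coordinates $\theta^0_{ij}+tz_iz_j$ in Gaussian noise. Put $a=1/144$. Suppose that the total precisions, multiplied by $t_0^2$, always satisfy*

$$\beta_{ij}\le a/D,\qquad\sum_j\beta_{ij}\le a,\qquad\sum_e\beta_e\le aD.$$

*Let $f(t)$ be the likelihood ratio against $t=0$, averaged over $z$. Then $f$ is entire, $f'(0)=0$, and $\mathbb E_0|f(t)|^2\le2$ for all complex $|t|\le t_0$.*

*Proof.* Subtract $\theta^0$. Represent each observation as a Brownian motion with drift, watched for a time equal to its precision. Under $t=0$, while $\{i,j\}$ is being observed, the likelihood ratio for fixed $z$ satisfies

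$$dL_z=tz_iz_jL_z\,d\mathsf b,$$

where $\mathsf b$ is a standard Brownian motion. This stochastic exponential is entire in $t$. Also $f'(0)=0$, because $\mathbb Ez_iz_j=0$.

Fix a complex $t$. For $S\subset[n]$, put $H_S=\mathbb E_z[L_z\prod_{i\in S}z_i]$. Then

$$dH_S=tH_{S\triangle\{i,j\}}\,d\mathsf b.$$

Initially $H_\varnothing=1$ and all other $H_S$ vanish. At the end, $H_\varnothing=f(t)$.

Let $\beta_e$ now denote $|t|^2$ times the precision spent so far. Write $\beta_i=\sum_j\beta_{ij}$ and $\beta=\sum_e\beta_e$. For $|S|=m$, define

$$\Phi_S=24\Big(\frac{m+1}D\,\beta+\sum_{i\in S}\beta_i+\frac D{m+1}\sum_{e\subset S}\beta_e\Big),\qquad W_S=\Big(\frac{m+1}D\Big)^{m/2}\exp(-\Phi_S).$$

We show that $Q=\sum_SW_S|H_S|^2$ is a supermartingale.

Replacing $S$ by $S\triangle\{i,j\}$ changes each of the three terms inside $\Phi_S$ by at most $2a$. This is immediate for the first two terms.

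For the third, put $X_S=D\sum_{e\subset S}\beta_e$, so $X_S\le am(m-1)/2$. Adding two elements increases $X_S$ by at most $a(2m+1)$. The third term therefore rises by at most $2a$, and falls by at most $2X_S/((m+1)(m+3))\le a$. Removing two elements is the reverse operation. Exchanging one element changes $X_S$ by at most $a(m-1)$.

Hence $|\Phi_{S\triangle\{i,j\}}-\Phi_S|\le1$. Using $(1+2/(m+1))^{m/2}\le\exp(1)$, we obtain

$$\frac{W_{S\triangle\{i,j\}}}{W_S}\le\begin{cases}24(m+1)/D,&|S\cap\{i,j\}|=0,\\ 3,&|S\cap\{i,j\}|=1,\\ 3D/(m+1),&|S\cap\{i,j\}|=2.\end{cases}$$

In each case the right side is at most

$$\frac{\partial\Phi_S}{\partial\beta_{ij}}=24\Big(\frac{m+1}D+|S\cap\{i,j\}|+\frac D{m+1}\mathbf 1\{i,j\in S\}\Big).$$

By Itô's formula, the drift of $Q$ per unit of $\beta_{ij}$ is

$$\sum_S|H_S|^2\Big(W_{S\triangle\{i,j\}}-W_S\frac{\partial\Phi_S}{\partial\beta_{ij}}\Big)\le0.$$

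Thus $Q$ is a nonnegative supermartingale starting at $1$. At the end, $W_\varnothing\ge\exp(-24a)$. Therefore $\mathbb E_0|f(t)|^2\le\exp(1/6)<2$. □

## Two laws for the size of a feature

The next statement is the standard Chebyshev moment-matching construction [5,7], in the form needed here.

**Proposition 8** (Matching moments). *Let $L\ge1$ and $0<\delta\le1$.*

*(i) There are laws $\nu_0,\nu_1$ on $[0,1]$ with equal moments of orders $2,\dots,L$, such that the mean of $\nu_1$ exceeds that of $\nu_0$ by $L^{-2}$.*

*(ii) There are laws $\nu_0$ on $[0,1]$ and $\nu_1$ on $\{-\delta\}\cup[0,1]$ with equal moments through order $L$, such that $\nu_1(\{-\delta\})\ge\exp(-2L\sqrt\delta)$.*

*Suppose an entire likelihood ratio satisfies $\mathbb E_0|f(t)|^2\le2$ for $|t|\le t_0$, and also $f'(0)=0$ in case (i). Then the two mixtures with $t=t_0X/2$ and $X\sim\nu_b$ have total variation distance at most $2^{1-L}$.*

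*Proof.* Interpolate polynomials $p$ of degree at most $L$ at the $L+1$ extrema $x_j$ of $T_L(1-2x)$ in $[0,1]$.

The formula $p'(0)=\sum_ja_jp(x_j)$ has alternating coefficients. Applying it to $T_L(1-2x)$ gives $\sum_j|a_j|=2L^2$. Also $\sum_ja_j=0$. The positive and negative parts, each divided by $L^2$, give (i).

The formula $p(-\delta)=\sum_ja_jp(x_j)$ also alternates. Here $\sum_ja_j=1$, and

$$A:=\sum_j|a_j|=T_L(1+2\delta)\le\exp(2L\sqrt\delta).$$

For $\nu_0$, take the positive part. For $\nu_1$, take the negative part together with a unit mass at $-\delta$. Dividing both by $(A+1)/2$ gives (ii).

Finally, expand $f(t)=\sum_jf_jt^j$. Parseval's identity on $|t|=t_0$ gives $\|f_j\|_{L^2}\le\sqrt2\,t_0^{-j}$. The terms through degree $L$ cancel between the mixtures. The remaining terms give total variation at most $\sqrt2\sum_{j>L}2^{-j}\le2^{1-L}$. □

# How far a dimension cap can go

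**In plain terms.** Many faint features together shift every distance by a common amount. Their sizes can be drawn from two different laws that no design can tell apart. The difference between the two shifts is an error that no estimator avoids.

In both theorems, $n\ge3$, $1\le r\le n-2$, and $N\ge N_0(n)$. The responses and the class $\mathcal W$ are those defined above.

**Theorem 1** (The best registered design).

$$c\,(nr+r^3\ell^4)\le N\varepsilon_{\rm reg}^2\le C\,(nr+r^3\ell^4).$$

**Theorem 2** (The limit of adaptation).

$$c\Big(nr+\frac{r^3\ell^4}{\log(2n/r)}\Big)\le N\varepsilon_{\rm ad}^2\le C\,(nr+r^3\ell^4).$$

*Proof of both theorems.* Proposition 2 gives the upper bounds, and Proposition 3 gives the term $nr$.

Since $n/k\le r+2$, the quantity $\ell$ is bounded. We may therefore assume that $r$ exceeds a large absolute constant. Proposition 3 also absorbs the term $C/\sqrt N$ in Proposition 5, whose conclusion becomes $\varepsilon\ge c\Delta$.

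Fix a design and put $d=\lfloor r/4\rfloor$, so that $\dim E\le r/2$. Let $K_0$ be a large absolute constant.

**Case 1: $k>n/K_0$.** Here $\ell\asymp1/\log r$. For a registered design, use scaffold (b), with $D=d$. For an adaptive design, use scaffold (a), with $D\asymp r/\log(2n/r)$.

Since $D\le n$, the experiment in Proposition 6 meets the caps of Proposition 7 with $t_0=c\sqrt{D/N}$.

Take $s=\lfloor r/2\rfloor$ and $L=\lceil\log_2(4r)\rceil$, and use the laws in Proposition 8(i). Under hypothesis $b$, independently draw $X_1,\dots,X_s\sim\nu_b$ and uniform sign vectors $z^1,\dots,z^s$. Set

$$t_l=t_0X_l/2,\qquad(\theta_b)_{ij}=-\sum_lt_lz_i^lz_j^l,\qquad u_b=\sum_lt_l.$$

Then $\theta_b+u_b\mathbf 1=\mathcal D(G_b)$, where $G_b=\frac12\sum_lt_lz^l(z^l)^\top$ is positive semidefinite of rank at most $s$.

The means of $u_0$ and $u_1$ differ by $st_0/(2L^2)$, and their standard deviations are at most $\sqrt s\,t_0/2$. For large $r$, Chebyshev's inequality gives the separation required in Proposition 5, with $\Delta=st_0/(4L^2)$.

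Change the law of one $X_l$ at a time, conditioning on all the other features. By Propositions 7 and 8, each change moves the law of the capped experiment by at most $2^{1-L}$. The total is at most $s2^{1-L}\le1/4$, and simulation cannot increase it. Proposition 5 gives

$$N\varepsilon^2\ge c\,r^2D/\log^4r.$$

The two values of $D$ give the two claimed bounds.

**Case 2: $k\le n/K_0$.** Use scaffold (a) for either kind of design. Now $D\asymp n$ and $\dim V\ge n/2$. Take

$$s=\lfloor n/4\rfloor,\qquad L=\lceil2\log_2n\rceil,\qquad\sqrt\delta=\frac{\log(n/k)}{4L},$$

so that $\delta\asymp\ell^2$. Use the laws in Proposition 8(ii). With $\sigma\asymp n/\sqrt N$ from Proposition 6, put $t_0=\sigma\sqrt n/4$.

Draw a uniformly random orthonormal frame $v_1,\dots,v_s$ in $V$, and independently draw $X_l\sim\nu_b$. Set

$$A_b=\frac{t_0}2\sum_lX_lv_lv_l^\top,\qquad\theta_b=\mathcal D(A_b),\qquad u_b=b\,\delta t_0.$$

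Under hypothesis $0$, the matrix $G_0=A_0$ is positive semidefinite, with rank at most $s\le r-\dim E$.

Under hypothesis $1$, the number of $X_l$ equal to $-\delta$ is binomial, with mean at least $s\sqrt{k/n}\ge k\sqrt{K_0}/5$. For large $K_0$, it is at least $k+1$ with probability $0.99$. On that event,

$$G_1=A_1+\tfrac12\delta t_0\Pi_V\succeq0,\qquad\operatorname{rank}G_1\le\dim V-k-1=r-\dim E.$$

Since $\mathcal D(I)=2\cdot\mathbf 1$,

$$\theta_1+u_1\mathbf 1=\mathcal D(G_1)+\tfrac12\delta t_0\,\mathcal D(\Pi_E),$$

and the last term belongs to $\mathcal T$. The two listed conditions of Proposition 5 therefore hold with $\Delta=\delta t_0$.

It remains to compare the laws of $A_b+\sigma W$. Conditional on all other features, $v_l$ is uniform on the unit sphere of a subspace of dimension $m\ge n/4$. For independent copies $v,v'$, its averaged likelihood ratio satisfies

$$\mathbb E_0|f(t)|^2=\mathbb E\exp\big(|t|^2\langle v,v'\rangle^2/\sigma^2\big)\le\Big(1-\frac{2|t|^2}{m\sigma^2}\Big)^{-1/2}\le\sqrt2$$

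for $|t|\le t_0$. The first inequality follows from $\mathbb E\langle v,v'\rangle^{2j}\le(2j-1)!!/m^j$.

Changing one $X_l$ at a time gives total variation at most $s2^{1-L}<1/2$. Propositions 5 and 6 yield

$$N\varepsilon^2\ge cN\delta^2t_0^2\ge c\,n^3\ell^4.$$

Since $r\asymp n$ in this case, both lower bounds follow. □

## What the rates mean for an experiment

The table gives the order of $N\varepsilon^2$ at high precision.

| Dimension cap | Best registered design | Largest possible gain from adaptation |
|---|---|---|
| $r\le\sqrt n\log^2n$ | $nr$ | A constant factor |
| $\sqrt n\log^2n\le r\le n/2$ | $r^3/\log^4r$ | A factor $O(\log(2n/r))$ |
| $n/2\le r\le n-2$ | $n^3\log^4(2n/k)/\log^4n$ | A constant factor |

If $\bar w$ is supplied, Proposition 1 reduces every row to $O(nr)$. In the first row, a justified cap already achieves that order. As $r$ grows beyond it, an independent measurement of the mean squared distance saves an unbounded factor, which reaches order $n$ at $r=n-2$.

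These are worst-case statements. The difficult geometries contain many features whose sizes lie near the noise level. An independently justified lower bound on the nonzero Gram eigenvalues would exclude them and define a different problem.

## References and source scope

[**1**] Architect X13 (2026). *Qualia-Space Models: Identifiable geometries of reported distinctions.* Frontier Research Collection FR-15, version 2.0.
Scope: the response model, the rank-constrained identification theorem and the anchored error bound.

[**2**] Jain, L., Jamieson, K., and Nowak, R. (2016). Finite sample prediction and recovery bounds for ordinal embedding. arXiv:1606.07081.
Scope: the offset and its spectral recovery.

[**3**] Jain, L., Mason, B., and Nowak, R. (2017). Learning low-dimensional metrics. arXiv:1709.06171.
Scope: the repeated eigenvalue and Gram-matrix recovery under uniform sampling.

[**4**] Ghosh, N., Chen, Y., and Yue, Y. (2019). Landmark ordinal embedding. arXiv:1910.12379.
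Scope: designs concentrated on a subset of stimuli.

[**5**] Carpentier, A., Delattre, S., Roquain, E., and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Annals of Statistics* 49. arXiv:1809.08330.
Scope: the vector analogue, including Chebyshev test inversion and moment matching.

[**6**] Thépaut, S., and Verzelen, N. (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.
Scope: polynomial methods for spectral functionals.

[**7**] Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.
Scope: lower bounds by moment matching.

[**8**] Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18, 4335–4358.
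Scope: debiasing with imaginary Gaussian noise.

[**9**] Schulze, B., Serocold, H., and Theran, L. (2018). Frameworks with coordinated edge motions. arXiv:1807.05376.
Scope: equilibrium stresses for lengths that share an unknown offset.

[**10**] Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
Scope: adaptive lower bounds in a different query model; not used in the proofs.

[**11**] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, Chapter 2.
Scope: Fano's inequality, two-point tests and the Varshamov–Gilbert bound.

[**12**] Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR* 41, 334–351. Garnaev, A. Yu., and Gluskin, E. D. (1984). The widths of a Euclidean ball. *Doklady Akademii Nauk SSSR* 277, 1048–1052.
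Scope: inequality (2).

[**13**] Davidson, K. R., and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 317–366. Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
Scope: Gaussian concentration, and two bounds for an $m\times d$ standard Gaussian matrix $G$. Each fails with probability at most $\exp(-x^2/2)$: for $m\le d$, $s_{\min}(G)\ge\sqrt d-\sqrt m-x$; and for any vector $a$, $\|\operatorname{diag}(a)G\|_{\rm op}\le\|a\|_2+\|a\|_\infty(\sqrt d+x)$.
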